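\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textbf{Homogenization and non-homogenization of nonholonomic control problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider control problems with smooth, non-oscillating dynamics and a running cost that depends on $x/\epsilon$. For every nonholonomic system satisfying a mild growth condition, with or without drift, we construct a smooth, stationary, polynomially mixing potential for which the value functions do not converge, even in law. This covers driftless bracket-generating systems of rank less than the dimension, which are controllable and have convex Hamiltonians and equicontinuous value functions. We also give a smooth system of this kind on $\R^5$ for which homogenization fails with a periodic quadratic cost. In the positive direction, for driftless bracket-generating systems and periodic superlinear costs, we bound all limits in terms of an effective Lagrangian and its convex envelope. When the cost is smallest at zero control, this proves periodic homogenization for generic systems and for the Heisenberg system.
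\end{abstract}

\tableofcontents

\section{Introduction}

Fix a terminal time $T>0$, a terminal cost $\psi$ and a Lagrangian $L(x,y,u)$ which is either periodic in $y\in\R^d$ or a stationary ergodic random field in $y$. A control $u\in L^\infty([t,T];\R^m)$ drives the state through
\begin{equation}\label{dyn}
\dot x(s)=f(x(s),u(s)),\qquad x(t)=x\in\R^d,
\end{equation}
and the value function is
\begin{equation}\label{value}
V_\epsilon(t,x)=\inf_u\left\{\int_t^T L\Big(x(s),\frac{x(s)}{\epsilon},u(s)\Big)\,ds+\psi(x(T))\right\}.
\end{equation}
Its dynamic programming equation is the convex Hamilton--Jacobi equation
\[
-\partial_tV_\epsilon+\mathcal H\Big(x,\frac x\epsilon,D_xV_\epsilon\Big)=0,\qquad
\mathcal H(x,y,p)=\sup_u\{-f(x,u)\cdot p-L(x,y,u)\}.
\]
The problem \emph{homogenizes} if $V_\epsilon$ has a deterministic limit as $\epsilon\to0$. We ask for which dynamics $f$ this happens in every environment.

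The answer is known to be positive, under suitable technical conditions, when the state can move directly in every direction. Many systems of control theory cannot do this. A car reaches every position and orientation, but it moves sideways only by manoeuvring. Such controllability still makes the family $V_\epsilon$ equicontinuous, so one might expect that it can replace coercivity of $\mathcal H$. We show that it cannot. Every nonholonomic system fails to homogenize in some mixing environment, and some controllable systems fail even in a periodic one.

\subsection{Background and earlier results}

For coercive Hamiltonians, periodic homogenization is due to Lions, Papanicolaou and Varadhan \cite{LPV}. The convex stationary ergodic case is due to Souganidis \cite{Sou} and to Rezakhanlou and Tarver \cite{RT}. Our starting point is the paper of Van-Brunt \cite{VB}, who proposed to homogenize \eqref{value} for general $f$ and to describe the limit by an effective Lagrangian with the same dynamics. His assumptions imply that $f(x,\R^m)$ contains a ball around the origin. They allow him to reproduce each short piece of trajectory exactly with the frozen dynamics $f(x_0,u)$, to which the subadditive ergodic theorem applies.

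Homogenization is known for bracket-generating systems when the environment and the vector fields share their symmetries and scaling. Birindelli and Wigniolle \cite{BW} treated periodic problems on the Heisenberg group, and Dirr, Dragoni, Mannucci and Marchi \cite{DDMM} treated stationary ergodic problems on Carnot groups. Both papers use the translations and anisotropic dilations of the group. In \cite{SM} the vector fields are periodic and are rescaled together with the cost. In \eqref{value}, by contrast, the environment is Euclidean and the dynamics are not rescaled.

For degenerate periodic problems, the role of nonresonance conditions is well known \cite{AL,AB,Car}, as is the fact that homogenization can fail in the absence of controllability \cite{BT}. In our setting the resonant points are typically dense, so nonresonance cannot be imposed at every $x$.

Ziliotto \cite{Zil} and Feldman and Souganidis \cite{FS} constructed stationary ergodic counterexamples with coercive but nonconvex Hamiltonians. We take from these papers, and from H\"aggstr\"om and Meester \cite{HM}, the idea of placing long thin obstacles or highways at infinitely many scales. Here there is only one player, and the highways are made accessible by a Lie bracket. We know of no earlier counterexample, random or periodic, for a convex problem with driftless bracket-generating dynamics.

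\subsection{Outline of the proof}

Let $D(x)$ be the span of the velocities available at $x$. In the variable $y=x/\epsilon$, a trajectory of length $\ell$ starting at $x_0/\epsilon$ stays within $O(\epsilon\ell^2)$ of a plane parallel to $D(x_0)$. If $D$ is not integrable, the controller can choose this displacement within a range of order $\epsilon\ell^2$.

We scatter thin parabolic arcs of length $\ell$ along which travel is cheap. They are so sparse that a path confined to a plane gains almost nothing from them. For $\epsilon=\ell^{-5/3}$, however, the controller can search a slab of thickness about $\ell^{1/3}$, and always finds an arc to follow. For much smaller $\epsilon$, trajectories are planar on scale $\ell$ and the arcs become useless. A superposition over a sparse sequence of lengths makes $V_\epsilon$ oscillate.

In the periodic counterexample, cheap motion requires one phase to rotate quickly and another to stand still. Two flat functions make these requirements compatible for some values of $\epsilon$ and incompatible for others.

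For the positive result, the difficulty is to keep the best phase while moving along a resonance. We show that at almost every time when a trajectory lies in the zero set of a smooth function, there is a smooth trajectory with the same velocity along which the function vanishes to infinite order. Along it the phase stays fixed for much longer than the time needed to reset it.

\subsection{Assumptions and main results}

\begin{assumption}\label{Af}
The map $f$ is $C^\infty$. For each compact $K$ there is $C_K$ such that $|f(x,u)|\le C_K(1+|u|)$ for $x\in K$. For each $N$, the trajectories that start in $K$ and satisfy $\int(1+|u|)\,ds\le N$ remain in a compact set.
\end{assumption}

\begin{assumption}\label{AL}
The function $\psi$ is bounded and continuous. The Lagrangian is continuous and satisfies $\Theta(|u|)\le L(x,y,u)\le L^*(|u|)$, where $\Theta,L^*\colon[0,\infty)\to[0,\infty)$ are deterministic and nondecreasing, and $\Theta(\rho)/\rho\to\infty$ as $\rho\to\infty$.
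\end{assumption}

\begin{assumption}\label{AH}
The system is driftless and bracket generating. That is, $f(x,u)=\sigma(x)u$, and the columns of $\sigma$ together with their iterated Lie brackets span $\R^d$ at every point.
\end{assumption}

Put $D(x)=\operatorname{span}f(x,\R^m)$. We call $f$ \emph{nonholonomic} if there is a point $\bar x$ near which $\dim D$ is constant and at which
\[
[f(\cdot,u),f(\cdot,\tilde u)](\bar x)\notin D(\bar x)\qquad\text{for some }u,\tilde u\in\R^m.
\]
Examples are the Heisenberg system, a car with or without a reverse gear, and the double integrator $\ddot q=u$ in two or more space dimensions.

\begin{theorem}\label{T1}
Let $f$ be nonholonomic and satisfy Assumption \ref{Af}. There is a stationary random field $W\colon\R^d\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $W$ is smooth, with deterministic bounds on each derivative. If the events $A,B$ depend on the restrictions of $W$ to two sets of diameter at most $R$ at distance at least $r$, then
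\begin{equation}\label{mix}
|P(A\cap B)-P(A)P(B)|\le C(1+R)^d\,r^{-1/6}.
\end{equation}
In particular $W$ is ergodic.
\item[(ii)] There are constants $\Lambda,M>0$, a smooth bounded $\psi$, a point $(t_0,x_0)$ and deterministic sequences $\epsilon_k,\epsilon_k'\to0$ such that, for $L=|u|^2+\Lambda W(y)$, almost surely
\[
\limsup_{k\to\infty}V_{\epsilon_k}(t_0,x_0)\le M,\qquad
\liminf_{k\to\infty}V_{\epsilon'_k}(t_0,x_0)\ge M+1.
\]
\end{enumerate}
\end{theorem}

This gives a necessary condition on the dynamics for a theorem such as that of \cite{VB}.

\begin{corollary}\label{C1}
Let $f$ satisfy Assumption \ref{Af}, and let the fields $f(\cdot,u)$ and their iterated brackets span $\R^d$ everywhere. Suppose that $V_\epsilon(t,x)$ converges in law for all $(t,x)$, all smooth bounded $\psi$, and all $L=|u|^2+W(y)$ with $W\ge0$ smooth, bounded, stationary and ergodic. Then $D(x)=\R^d$ on a dense open set.
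\end{corollary}

Periodicity does not always restore homogenization.

\begin{theorem}\label{T2}
Let $d=5$, $m=3$ and $T=1$. There are $f,L,\psi$ satisfying Assumptions \ref{Af}--\ref{AH} such that $V_\epsilon(0,0)$ has no limit as $\epsilon\to0$. The matrix $\sigma$ has rank $3$ everywhere, and $L=L(y,u)$ is a positive definite quadratic form in $u$ whose coefficients are trigonometric polynomials in $y$.
\end{theorem}

To state the positive result, let $L$ be $\Z^d$-periodic in $y$ and let $f=\sigma(x)u$. Define
\begin{align}
L_S(x,y,v)&=\inf\left\{\frac1S\int_0^SL\Big(x,\,y+\sigma(x)\int_0^su,\,u(s)\Big)ds\ :\ u\in L^\infty,\ \frac1S\int_0^Su=v\right\},\label{cell}\\
\widetilde L(x,v)&=\liminf_{S\to\infty}\ \inf_yL_S(x,y,v).\label{eff}
\end{align}
Let $\widetilde L^{**}$ be the convex envelope of $\widetilde L$ in $v$. Denote by $\widetilde V$ and $\underline V$ the value functions with dynamics \eqref{dyn}, terminal cost $\psi$, and running costs $\widetilde L$ and $\widetilde L^{**}$ respectively.

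A point $x$ is \emph{resonant} if $D(x)$ is orthogonal to a nonzero vector of $\Z^d$. The system is \emph{nonresonant} if every trajectory has $\dot x(s)=0$ for almost every $s$ at which $x(s)$ is resonant. This permits a dense set of resonant points.

\begin{theorem}\label{T3}
Let Assumptions \ref{Af}--\ref{AH} hold, with $L$ being $\Z^d$-periodic in $y$. Then
\begin{equation}\label{sandwich}
\underline V\le\liminf_{\epsilon\to0}V_\epsilon\le\limsup_{\epsilon\to0}V_\epsilon\le\widetilde V .
\end{equation}
Moreover $V_\epsilon\to\widetilde V$ locally uniformly in each of the following cases:
\begin{enumerate}
\item[(i)] $\widetilde L(x,\cdot)$ is convex at every resonant point $x$;
\item[(ii)] the system is nonresonant and $L(x,y,u)\ge L(x,y,0)$ for all $x,y,u$.
\end{enumerate}
The nonresonant systems contain a residual subset of $C^\infty(\R^d;\R^{d\times m})$ in the Whitney topology.
\end{theorem}

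\begin{remark}
For the Heisenberg system $f(x,u)=(u_1,u_2,\frac12(x_1u_2-x_2u_1))$, the resonant set is $\mathbb Q^2\times\R$. On each of these vertical lines a trajectory has $u=(\dot x_1,\dot x_2)=0$ almost everywhere, so the system is nonresonant. Thus the cost $|u|^2+W(x/\epsilon)$ homogenizes for every continuous periodic $W\ge0$, but not for every smooth bounded mixing $W\ge0$.
\end{remark}

\begin{remark}
The effective Lagrangian can be discontinuous on a dense set. Take the car $f(x,u)=(u_1\cos x_3,u_1\sin x_3,u_2)$ and $L=a(y_1,y_2)^2u_1^2+u_2^2$, with $a>0$ smooth and periodic. The Cauchy--Schwarz inequality and its equality case give $\widetilde L=\bar a(x_3)^2v_1^2+v_2^2$, where $\bar a(\theta)$ is the least mean value of $a$ along a line of direction $\theta$. Hence case (i) applies. If no Fourier coefficient of $a$ vanishes, then $\bar a$ equals the average of $a$ in all irrational directions and is strictly smaller in all rational ones.
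\end{remark}

\begin{remark}
The field $W$ in Theorem \ref{T1} depends on $f$. The system in Theorem \ref{T2} is not real analytic, and we do not know whether an analytic periodic counterexample exists.
\end{remark}

\section{Proof of main results}

\subsection{Construction of the random environment}\label{constr}

Let $f$ be as in Theorem \ref{T1} and put $n=\dim D(\bar x)$, so that $2\le n<d$. Choose $u^1,\dots,u^n$ such that the fields $F_i=f(\cdot,u^i)$ form a frame of $D$ near $\bar x$. The bracket induces a nonzero skew bilinear map $D(\bar x)\times D(\bar x)\to\R^d/D(\bar x)$. Pick $e_1$ outside its kernel and in the open cone generated by the $F_i(\bar x)$. Complete it to a basis of $\R^d$ such that $e_1,\dots,e_n$ span $D(\bar x)$ and the bilinear map sends $(e_2,e_1)$ to the class of $e_{n+1}$. Theorem \ref{T1} is invariant under linear changes of coordinates, so we take this to be the standard basis.

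Write $x=(x',x'')\in\R^n\times\R^{d-n}$. Near $\bar x$ we have $D(x)=\{(v,c(x)v):v\in\R^n\}$ for a smooth matrix $c$ with $c(\bar x)=0$. Let $Y_i=(e_i,c\,e_i)$ for $i\le n$, and let $c_1$ be the $(n+1)$-th component of $Y_1$. For $w=(0,w_2,\dots,w_n)$ put $Y^w=Y_1+\sum_{i\ge2} w_iY_i$. By continuity there are an open ball $O$ around $\bar x$ and $\kappa\in(0,1)$ such that, on $\overline O$ and for $|w|\le2\kappa$,
\begin{equation}\label{normal}
|c|\le\tfrac14,\qquad [Y_2,Y^w]_{n+1}\ge\tfrac12,\qquad Y^w=\sum_i\lambda_iF_i\ \text{ with }\ C^{-1}\le\lambda_i\le C.
\end{equation}

A curve in $O$ is \emph{admissible} if $dx/ds=Y^{w(s)}(x)$ for a step function $w$ with $|w|\le2\kappa$. Its first coordinate increases at unit rate. After the time change $dt=\sum\lambda_i\,ds$ it solves $\dot x=\sum\mu_i(t)F_i(x)$, where $\mu(t)$ lies in the unit simplex. Approximating $\mu$ weakly-$*$ by functions with values in the vertices, we see that the time-changed curve is a uniform limit of trajectories of \eqref{dyn} with controls in $\{u^1,\dots,u^n\}$.

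Choose an integral curve $\gamma\colon[0,3h]\to O$ of $Y_1$ along which the derivative of $c_1\circ\gamma$ is either nowhere zero or identically zero. In both cases $(c_1\circ\gamma)'=\Phi(c_1\circ\gamma)$ for a bounded Lipschitz function $\Phi\colon\R\to\R$. Therefore
\begin{equation}\label{curv}
|Y_1c_1(x)-\Phi(c_1(x))|\le C\dist(x,\gamma)\qquad(x\in O).
\end{equation}
Set $x_0=\gamma(0)$.

For a large number $\ell$ and $\alpha\in[-1,1]$, define
\begin{align*}
q_\alpha(s)&=\alpha s+\tfrac12\ell^{-5/3}\Phi(\alpha)s^2,\\
G_{\ell,\alpha}&=\{(se_1,q_\alpha(s),\zeta)\in\R^n\times\R\times\R^{d-n-1}:\ 0\le s\le\ell,\ |\zeta|\le\ell\}.
\end{align*}
The last factor is absent when $d=n+1$. Take a Poisson process of points $(y,\alpha)\in\R^d\times[-1,1]$ with intensity $\ell^{11/6-d}\,dy\,d\alpha$. We call the sets $y+G_{\ell,\alpha}$ \emph{grains} and denote their union by $\mathcal G_\ell$. A grain has diameter at most $C\ell$ and is covered by $C\ell^{d-n}$ unit balls. Since $n\ge2$,
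\begin{equation}\label{sparse}
E\big[\text{number of grains meeting a given ball of radius }R\big]\le C(1+R)^d\ell^{-1/6}.
\end{equation}

Let $\mathcal G$ be the union of independent layers $\mathcal G_{\ell_k}$, for lengths $\ell_{k+1}\ge2\ell_k$ to be chosen later. By \eqref{sparse} the family of all grains is locally finite. Let $W$ be the convolution of the indicator of $\{\dist(\cdot,\mathcal G)>2\}$ with a smooth probability density supported in the open unit ball. Then $W$ is stationary, each of its derivatives is bounded, and
\begin{equation}\label{Wvalues}
W=0\ \text{ where }\dist(\cdot,\mathcal G)\le1,\qquad W=1\ \text{ where }\dist(\cdot,\mathcal G)\ge3.
\end{equation}

Consider two sets as in Theorem \ref{T1}(i), where we may assume $r\ge12$. A grain that comes within distance $3$ of both belongs to a layer with $\ell_k\ge r/C$. By \eqref{sparse}, such a grain exists with probability at most $C(1+R)^dr^{-1/6}$. Deleting all such grains makes the two restrictions of $W$ independent. This proves \eqref{mix}.

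\subsection{Technical lemmas}

The following four lemmas are proved in Section \ref{tech}. The first says that the layer $\mathcal G_\ell$ can be used at the right value of $\epsilon$.

\begin{lemma}\label{ride}
Let $\ell$ be large and $\epsilon=\ell^{-5/3}$. With probability at least $1-1/\ell$ there is an admissible curve $x\colon[0,h]\to O$ starting at $x_0$ such that $\dist(x(s)/\epsilon,\mathcal G_\ell)\le1$ outside a set of $s$ of measure at most $C/\log\ell$.
\end{lemma}

The second says that it is of little use within a plane.

\begin{lemma}\label{plane}
For each large $\ell$ there are $b_\ell,R_\ell>0$ with the following property. Let $y_0\in\R^d$, let $A\colon\R^n\to\R^{d-n}$ be linear with $|A|\le1$, and put
\[
Z=\{\xi\in\R^n:\ \dist(y_0+(\xi,A\xi),\mathcal G_\ell)\le4\}.
\]
For $R\ge R_\ell$, the following holds with probability at least $1-e^{-b_\ell R}$. For every curve $\Gamma\subset\R^n$ of length at most $R$ starting in the unit ball, $\Gamma\cap Z$ can be covered by balls whose diameters sum to at most $\ell^{-1/(7n)}R$.
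\end{lemma}

The other two concern smooth driftless systems $\dot x=\sigma(x)u$ and do not use the bracket condition.

\begin{lemma}\label{trunc}
Consider a running cost obeying the bounds in Assumption \ref{AL}. Given $K,\eta>0$, there is $R=R(K,\eta,\Theta,L^*)$ with the following property. If a control $u$ on $[0,S]$ has running cost at most $KS$, then there are $S'\le S$ and a control $\hat u$ on $[0,S]$ such that
\[
|\hat u|\le R,\qquad\int_0^S\hat u=\int_0^{S'}u,\qquad\int_{S'}^S|u|\le\eta S.
\]
The trajectory of $\hat u$ is a reparametrization of that of $u|_{[0,S']}$, and its running cost exceeds that of $u$ by at most $\eta S$.
\end{lemma}

\begin{lemma}\label{guide}
Let $x(\cdot)$ be the trajectory of a bounded control $u$, and let $g$ be a smooth vector-valued function on $\R^d$. For almost every $s$ with $g(x(s))=0$, there is a smooth control $\hat v$, defined near $0$ and with $\hat v(0)=u(s)$, whose trajectory $\xi$ from $\xi(0)=x(s)$ satisfies $g(\xi(t))=O(|t|^N)$ as $t\to0$, for every $N$.
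\end{lemma}

We shall also use the elementary bound
\begin{equation}\label{UI}
\int_I|u|\le N|I|+\vartheta(N)\int_I\Theta(|u|),\qquad\vartheta(N):=\sup_{\rho>N}\frac{\rho}{\Theta(\rho)}\xrightarrow[N\to\infty]{}0.
\end{equation}

Under Assumption \ref{AH}, let $d_\sigma(x,\tilde x)$ be the least time needed to join $x$ to $\tilde x$ with $|u|\le1$. We need two standard facts about this distance. First, on each compact set there are $C$ and an integer $r\ge1$ such that
\begin{equation}\label{chow}
d_\sigma(x,\tilde x)\le C|x-\tilde x|^{1/r};
\end{equation}
see \cite{NSW}. Second, let $\xi_1,\xi_2$ start at the same point and have bounded controls $u_1,u_2$. Then, for any $v\in\R^m$,
\begin{equation}\label{pansu}
\int_0^\tau\big(|u_1-v|+|u_2-v|\big)=o(\tau)\quad\Longrightarrow\quad d_\sigma(\xi_1(\tau),\xi_2(\tau))=o(\tau).
\end{equation}
This follows from nilpotent approximation; see \cite[Sections 5 and 7]{Bel} or \cite[Chapter 10]{ABB}. In privileged coordinates at the starting point, with dilations $\Delta_\tau$, the fields $\tau(\Delta_{1/\tau})_*\sigma$ converge in $C^\infty_{\rm loc}$ to a nilpotent system $\hat\sigma$, and $\tau^{-1}d_\sigma(\Delta_\tau\cdot,\Delta_\tau\cdot)$ converges locally uniformly to the continuous distance $d_{\hat\sigma}$. Both points $\Delta_{1/\tau}\xi_i(\tau)$ converge to the time-one point of the $\hat\sigma$-trajectory with constant control $v$, which gives \eqref{pansu}.

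\subsection{Non-convergence in the random environment}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (i) was proved in Section \ref{constr}.

\medskip\noindent\textbf{Step 1: the data.}
Put $M=(T-t_0)\max_i|u^i|^2$, and take $t_0<T$ so close to $T$ that the following two statements hold.
\begin{itemize}
\item Every trajectory from $(t_0,x_0)$ with $\int|u|^2\le M+1$ stays in $O$ and has length at most $1$.
\item Traversing an admissible curve parametrized by $[0,h]$ takes time at least $T-t_0$.
\end{itemize}
This is possible by Assumption \ref{Af} and \eqref{normal}. By \eqref{normal} again, there is $h_0>0$ such that the first coordinate of such an admissible curve advances by at least $2h_0$ in time $T-t_0$. Choose a smooth bounded $\psi\ge0$ which equals $M+1$ for $|x'-x_0'|\le h_0$ and vanishes for $|x'-x_0'|\ge2h_0$. Take $\ell_1$ so large that Lemmas \ref{ride} and \ref{plane} apply to all $\ell\ge\ell_1$, and that $\ell_{k+1}\ge2\ell_k$ forces
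\begin{equation}\label{sum}
\sum_k\ell_k^{-1/(7n)}\le h_0/4.
\end{equation}

\medskip\noindent\textbf{Step 2: the upper bound.}
Let $\epsilon_k=\ell_k^{-5/3}$. By the Borel--Cantelli lemma, almost surely the curve of Lemma \ref{ride} exists for all large $k$. Change time and approximate it, with $k$ fixed, by trajectories with controls in $\{u^1,\dots,u^n\}$. By \eqref{Wvalues},
\[
V_{\epsilon_k}(t_0,x_0)\le M+C\Lambda/\log\ell_k.
\]

\medskip\noindent\textbf{Step 3: the scales.}
Suppose $\ell_1,\dots,\ell_k$ have been chosen. For small $\epsilon$ put $R=\epsilon^{-1/3}$. Let $y_0$ range over a $\frac14$-net of $O/\epsilon$, and $A$ over a $\frac1{4R}$-net of $\{|A|\le1\}$. These nets can be chosen with polynomially many elements in $1/\epsilon$. Hence we can fix $\epsilon=\epsilon'_k\le1/k$ such that, with probability at least $1-2^{-k}$, the conclusion of Lemma \ref{plane} holds for all these pairs $(y_0,A)$ and all of the first $k$ layers.

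Next, using \eqref{sparse}, choose $\ell_{k+1}\ge2\ell_k$ such that $\mathcal G_{\ell_{k+1}}$ comes within distance $3$ of $\bigcup_{i\le k}O/\epsilon'_i$ with probability at most $2^{-k}$. Almost surely, for all large $k$, the event of the previous paragraph holds and no layer of index greater than $k$ comes within distance $3$ of $O/\epsilon_k'$.

\medskip\noindent\textbf{Step 4: the lower bound.}
Fix such a $k$, and let $\epsilon=\epsilon'_k$ and $R=\epsilon^{-1/3}$. Suppose a trajectory $x(\cdot)$ from $(t_0,x_0)$ has total cost less than $M+1$. It stays in $O$, has length at most $1$, and satisfies $|x'(T)-x'_0|>h_0$.

Cut the curve $y=x/\epsilon$ into at most $2/(\epsilon R)$ pieces of length at most $R$. Since $\dot y''=c(\epsilon y)\dot y'$, a piece starting at $y_*$ satisfies
\[
|y''-y_*''-c(\epsilon y_*)(y'-y_*')|\le C\epsilon R^2=C\epsilon^{1/3}.
\]
Choose $y_0$ and $A$ in the nets nearest to $y_*$ and $c(\epsilon y_*)$, and put $\xi=y'-y_0'$. For large $k$ we have $|y-y_0-(\xi,A\xi)|\le1$ along the piece. Thus $W(y)<1$ implies that $\xi$ belongs to the set $Z$ of one of the first $k$ layers.

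By Lemma \ref{plane} and \eqref{sum}, the set $\{x'(s):W(x(s)/\epsilon)<1\}$ is covered by balls whose diameters sum to at most $h_0/2$. Let $I=\{s:W(x(s)/\epsilon)=1\}$. Projecting onto the line through $x_0'$ and $x'(T)$ gives
\[
\frac{h_0}2\le\int_I|\dot x|\le C\int_I(1+|u|)\le C(T+M+1)^{1/2}|I|^{1/2}.
\]
So $|I|\ge\iota$ for a constant $\iota>0$ independent of $k$ and $\Lambda$. Take $\Lambda=(M+1)/\iota$. The running cost is then at least $M+1$, a contradiction. Hence $V_{\epsilon_k'}(t_0,x_0)\ge M+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The function $\dim D$ is lower semicontinuous. If the open set $\{\dim D=d\}$ is not dense, then $\dim D$ is constant and less than $d$ on some nonempty open set. If all brackets $[f(\cdot,u),f(\cdot,\tilde u)]$ belonged to $D$ there, so would all iterated brackets, contrary to the hypothesis. Thus $f$ is nonholonomic, and Theorem \ref{T1} excludes convergence in law.
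\end{proof}

\subsection{Non-convergence in a periodic environment}

\begin{proof}[Proof of Theorem \ref{T2}]
We use period $2\pi$, which only rescales $\epsilon$. Set
\[
w_1=1,\qquad w_{k+1}=w_k^2/32,\qquad a_k=e^{-1/w_k}.
\]
Let $0\le\chi\le1$ be smooth, supported in $(\frac12,2)$ and equal to $1$ on $[\frac34,\frac54]$. The functions
\[
a(w)=\sum_ka_k\chi(w/w_k),\qquad b(w)=e^{-1/w^2}\quad(b(0)=0)
\]
are smooth and bounded, with bounded derivatives. Write $x=(q,\xi,z,w)\in\R\times\R^2\times\R\times\R$ and $u=(u_0,u')\in\R\times\R^2$. The dynamics are
\[
\dot q=u_0,\qquad\dot\xi=u',\qquad\dot z=(a(w)+\xi_1^3)u_0,\qquad\dot w=(b(w)+|\xi|^2)u_0 .
\]
Assumption \ref{Af} holds because $a$ and $b$ are bounded and $\xi$ is controlled directly. The three fields $X_0,X_1,X_2$ are everywhere independent. Since $\operatorname{ad}_{X_2}^2X_0=2\partial_w$ and $\operatorname{ad}_{X_1}^3X_0=6\partial_z$, Assumption \ref{AH} holds.

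With $e(\theta)=(\cos\theta,\sin\theta)$, let
\[
L(x/\epsilon,u)=\big(2-\cos(w/\epsilon)\big)u_0^2+|u'-u_0e(z/\epsilon)|^2,\qquad\psi=2\min\{1,(1-q)_+\}.
\]
Then $L=2u_0-1+\mathcal E$, where
\[
\mathcal E=(u_0-1)^2+\big(1-\cos(w/\epsilon)\big)u_0^2+|u'-u_0e(z/\epsilon)|^2\ge0.
\]
By considering the cases $q(1)<0$ and $q(1)\ge0$, we see that the total cost $J$ of a trajectory from the origin satisfies
\begin{equation}\label{Jlow}
J\ge\min\Big\{2,\ 1+\int_0^1\mathcal E\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 1: $V_\epsilon(0,0)\to1$ along $\epsilon=a_k^3$.}
Choose $\tilde w\in2\pi\epsilon\Z$ within $2\pi\epsilon$ of $w_k$. By \eqref{chow}, the point $(0,0,0,\tilde w)$ can be reached in time $o(1)$ at cost $o(1)$. From there use $u_0=1$ and $u'=e(s/a_k^2)$, where $s$ is the time since arrival. Then $|\xi|\le2a_k^2$. As long as $|w-w_k|\le w_k/4$,
\[
0\le\dot w\le e^{-1/(4w_k^2)}+4a_k^4=o(\epsilon),\qquad|\dot z-a_k|\le8a_k^6=o(\epsilon).
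\]
These bounds therefore hold up to time $1$. It follows that $\cos(w/\epsilon)=1+o(1)$ and $z/\epsilon=s/a_k^2+o(1)$, so $L=1+o(1)$. Also $q(1)=1+o(1)$, and hence $J=1+o(1)$. The matching lower bound is \eqref{Jlow}.

\medskip\noindent\textbf{Step 2: $\liminf V_\epsilon(0,0)>1$ along $\epsilon=a_{k+1}$.}
Now $\epsilon=e^{-32/w_k^2}$, so
\begin{equation}\label{gap}
b(w)<\epsilon^{1/2}\quad\Longrightarrow\quad|w|<w_k/4\quad\Longrightarrow\quad 0\le a(w)\le\epsilon.
\end{equation}
For any trajectory put
\[
\delta^2=\int_0^1\Big(|u-(1,e(z/\epsilon))|^2+1-\cos(w/\epsilon)\Big)ds .
\]
The inequalities $|u'-e|^2\le2|u'-u_0e|^2+2(u_0-1)^2$ and $1\le2u_0^2+2(u_0-1)^2$ give $\delta^2\le7\int\mathcal E$. By \eqref{Jlow} it suffices to bound $\delta$ from below, and we may assume $\delta\le1$. Then
\begin{equation}\label{small}
\|u\|_{L^2}\le3,\qquad\|\sin(w/\epsilon)\|_{L^2}\le2\delta,\qquad\|u_0\cos(w/\epsilon)-1\|_{L^1}\le2\delta.
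\end{equation}

Let $\lambda=\epsilon^{1/3}$ and $g=b(w)+|\xi|^2$. We have $\dot w=gu_0$ and $|\dot g|\le C(g+\sqrt g)|u|$. The function $\phi_1=\epsilon\sin(w/\epsilon)/(g+\lambda^2)$ satisfies $|\phi_1|\le\lambda$. Since $\epsilon(g+\sqrt g)\le2(g+\lambda^2)^2$,
\[
\dot\phi_1=\frac{g}{g+\lambda^2}\,u_0\cos(w/\epsilon)+O\big(|u|\,|\sin(w/\epsilon)|\big).
\]
Integrating and using \eqref{small}, we find that $I=\{s:g>\lambda^2\}$ has measure $|I|\le C(\delta+\lambda)$.

Next let $\zeta$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\phi_2=\zeta(g/\lambda^2)\,\xi\cdot e(z/\epsilon)$, so that $|\phi_2|\le C\lambda$. Where $g\le2\lambda^2$ we have $|\xi|\le\sqrt2\lambda$ and $|\dot g|\le C\lambda|u|$. For small $\epsilon$, \eqref{gap} also gives $|\dot z|\le4\epsilon|u|$ there. Consequently
\[
\dot\phi_2=u'\cdot e(z/\epsilon)+O(\lambda|u|)+O(|u|1_I).
\]
Integration yields
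\[
1-\delta\le\int_0^1u'\cdot e(z/\epsilon)\,ds\le C\lambda+C(\delta+\lambda)^{1/2}.
\]
Hence $\delta$ is bounded below by a positive constant for all large $k$.
\end{proof}

\subsection{The effective Lagrangian}

We now work under the hypotheses of Theorem \ref{T3}. Clearly $0\le\widetilde L(x,v)\le L^*(|v|)$. Writing a control in \eqref{cell} as $v$ plus a function of mean zero shows that $L_S$ is upper semicontinuous in $(x,v)$. So is $\inf_{S\ge N}\inf_yL_S$, and therefore $\widetilde L$ is Borel.

A control on $[0,S_j]$ with mean $v_j$ can be given mean $v$ by appending a constant control of norm at most $|v|+1$ for time $|v-v_j|S_j$. Therefore
\begin{equation}\label{mean}
\widetilde L(x,v)\le\liminf_jL_{S_j}(x,y_j,v_j)\qquad\text{whenever }S_j\to\infty,\ v_j\to v.
\end{equation}
Define $H_S(x,p)=\sup_{y,v}\{p\cdot v-L_S(x,y,v)\}$, which is lower semicontinuous in $x$. By superlinearity, the nearly maximizing $v$ are bounded independently of $S$. Thus \eqref{eff} and \eqref{mean} give
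\begin{equation}\label{dual}
\limsup_{S\to\infty}H_S(x,p)=\sup_v\{p\cdot v-\widetilde L(x,v)\}.
\end{equation}
In particular $\widetilde L^{**}$ is Borel.

Let $\mathcal T(x)$ be the closure of $D(x)+\Z^d$, and let $\pi_x$ be the orthogonal projection onto the span of $\Z^d\cap D(x)^\perp$. By Kronecker's theorem, $\ker\pi_x\subset\mathcal T(x)$.

\begin{lemma}\label{block}
For all $x,v$ and $\eta>0$ there are $y_*\in\R^d$ and $S,R>0$ with the following property. For every $y\in y_*+\mathcal T(x)$, some control on $[0,S]$ with mean $v$ and $|u|\le R$ has average cost in \eqref{cell} at most $\widetilde L(x,v)+\eta$. If $x$ is not resonant, then $\widetilde L(x,\cdot)$ is convex.
\end{lemma}

\begin{proof}
We may assume $\eta<1$. Let $R_1$ be given by Lemma \ref{trunc} with $K=L^*(|v|)+1$. Choose $\eta'$ so that $L(x,\cdot,u)$ varies by at most $\eta$ over distance $\eta'$ when $|u|\le R_1$. By compactness of $\mathcal T(x)/\Z^d$, there is $S_0$ such that $\{\sigma(x)z:|z|\le S_0\}+\Z^d$ is $\eta'$-dense in $\mathcal T(x)$.

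By \eqref{eff} and Lemma \ref{trunc}, applied to the frozen system, there are $S_1\ge S_0(|v|+1)/\eta$, a point $y_*$ and a control $\hat u$ on $[0,S_1]$ such that $|\hat u|\le R_1$, $|\int\hat u-S_1v|\le\eta S_1$, and the cost of $\hat u$ from $y_*$ is at most $(\widetilde L(x,v)+2\eta)S_1$.

Starting from $y\in y_*+\mathcal T(x)$, use a constant control of norm at most $1$ for time $S_0$ to come within $\eta'$ of $y_*+\Z^d$. Then use $\hat u$. Finally, for time $\eta S_1$, use the constant control that makes the overall mean equal to $v$. Its norm is at most $|v|+2$. The average cost is at most $\widetilde L(x,v)+C\eta$, where $C$ depends only on $v$ and $L^*$. This proves the first assertion.

If $x$ is not resonant, then $\mathcal T(x)=\R^d$. The controls just constructed for two means $v_1,v_2$ can then be concatenated freely, in time proportions tending to any $\theta$ and $1-\theta$. Convexity follows from \eqref{mean}.
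\end{proof}

\subsection{Convergence of the value functions}

The next lemma does not use periodicity. It therefore applies to Theorem \ref{T2}, and to Theorem \ref{T1} whenever Assumption \ref{AH} holds.

\begin{lemma}\label{equi}
Under Assumptions \ref{Af}--\ref{AH}, the functions $V_\epsilon$ are uniformly bounded, and equicontinuous on compact sets.
\end{lemma}

\begin{proof}
The zero control gives $|V_\epsilon|\le TL^*(0)+\|\psi\|_\infty$. From $(\tilde t,\tilde x)$, move to $x$ with $|u|\le1$ and then follow a nearly optimal control for $(t,x)$. Stop at time $T$, or wait at the end point if time remains. Put $\delta=|t-\tilde t|+d_\sigma(x,\tilde x)$. The running cost increases by at most $L^*(1)\delta$. The omitted part of the path lasts at most $\delta$, so by \eqref{UI} its length tends to zero with $\delta$, uniformly in $\epsilon$. The claim follows from \eqref{chow} and the continuity of $\psi$.
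\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The problem is autonomous and the case $t=T$ is trivial. We may therefore prove \eqref{sandwich} at $t=0$, for a fixed initial point.

\medskip\noindent\textbf{Step 1: the lower bound.}
Fix $\eta>0$ and a sequence $\epsilon\to0$ realizing the lower limit. By Lemma \ref{trunc} there are $\eta$-optimal controls $u_\epsilon$ bounded independently of $\epsilon$. Along a subsequence, $u_\epsilon\rightharpoonup u$ and $L(x_\epsilon,x_\epsilon/\epsilon,u_\epsilon)\rightharpoonup l$ weakly-$*$ in $L^\infty$, and the trajectories $x_\epsilon$ converge uniformly to the trajectory $x(\cdot)$ of $u$.

Fix $S$ and $p$. On $[s,s+\epsilon S]$, the curve $x_\epsilon/\epsilon$ is within $o(1)$ of the trajectory of the system frozen at $x(s)$ that has the same initial point and the same rescaled control. Hence, uniformly in $s$,
\[
\frac1{\epsilon S}\int_s^{s+\epsilon S}\big(p\cdot u_\epsilon-L(x_\epsilon,x_\epsilon/\epsilon,u_\epsilon)\big)\le H_S(x(s),p)+o(1).
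\]
Passing to the weak limit gives $l\ge p\cdot u-H_S(x,p)$ almost everywhere, simultaneously for all integer $S\ge1$ and rational $p$. By \eqref{dual}, $l\ge\widetilde L^{**}(x,u)$ almost everywhere. Thus $\liminf V_\epsilon+\eta\ge\underline V$.

\medskip\noindent\textbf{Step 2: a local upper bound.}
Fix a bounded control $u$, with trajectory $x(\cdot)$, and a number $K\ge1$. Let $r$ be as in \eqref{chow} for a neighbourhood of the trajectory, and put $\tau=\epsilon^{1/(2r)}$. For $0\le s\le T-\tau$, let $A_\epsilon(s)$ be the infimum of
\[
\text{(running cost)}+K(\tau'-\tau)
\]
over trajectories from $x(s)$ to $x(s+\tau)$ of any duration $\tau'\ge\tau$. By \eqref{chow} the function $A_\epsilon$ is continuous, and $0\le A_\epsilon\le L^*(\|u\|_\infty)\tau$. We claim that
\begin{equation}\label{local}
\limsup_{\epsilon\to0}A_\epsilon(s)/\tau\le\widetilde L(x(s),u(s))\qquad\text{for almost every }s.
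\end{equation}

Only countably many projections $\pi$ occur as $\pi_x$. Apply Lemma \ref{guide} to each of the functions $\pi\sigma$. Almost every $s$ is then a Lebesgue point of $u$ with the following property. Writing $x_*=x(s)$, $v=u(s)$ and $\pi=\pi_{x_*}$, there is a smooth control $\hat v$ with $\hat v(0)=v$ whose trajectory $\xi$ from $x_*$ satisfies
\begin{equation}\label{flat}
|\pi\sigma(\xi(t))|\le Ct^{2r}\le C\epsilon\qquad(0\le t\le2\tau).
\end{equation}
Fix such an $s$ and $\eta>0$. Take $y_*,S,R$ from Lemma \ref{block} for $(x_*,v,\eta)$. Constants in the rest of this step may depend on these choices.

First move from $x_*$ to a point $X(0)\in\epsilon(y_*+\Z^d)$ at distance $O(\epsilon)$. This takes time $O(\epsilon^{1/r})=o(\tau)$. Continue with $\lceil\tau/(\epsilon S)\rceil$ blocks of duration $\epsilon S$, starting at the times $t_j=j\epsilon S$. At time $t_j$, choose a point $y_j\in y_*+\mathcal T(x_*)$ nearest to $X(t_j)/\epsilon$. Let $u_j$ be the control of Lemma \ref{block} for $y_j$, and use on this block the control
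\[
\hat v(t)+u_j\big((t-t_j)/\epsilon\big)-v .
\]
The term added to $\hat v$ is bounded and has mean zero on each block, so its primitive is $O(\epsilon)$. Integration by parts and Gronwall's inequality give $|X(t)-\xi(t)|\le C\epsilon$. By \eqref{flat}, $|\pi\dot X|\le C\epsilon$, and so
\[
|\pi(X(t)-X(0))|/\epsilon\le C\tau.
\]
Since $\ker\pi\subset\mathcal T(x_*)$, we obtain $|X(t_j)/\epsilon-y_j|\le C\tau$ for every $j$.

On each block, all three arguments of $L$ are therefore within $O(\tau)$ of those of the frozen problem started at $y_j$. The blocks cost at most $(\widetilde L(x_*,v)+\eta+o(1))\tau$ in total. They end within $O(\epsilon)$ of $\xi(\tau)$. By \eqref{chow} and \eqref{pansu}, we can go from there to $x(s+\tau)$ in time $o(\tau)$ with $|u|\le1$. This proves \eqref{local}.

\medskip\noindent\textbf{Step 3: the upper bound.}
By averaging, there is $s_0\in[0,\tau)$ such that
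\[
\sum_{j\ge0:\ s_0+j\tau\le T-\tau}A_\epsilon(s_0+j\tau)\le\frac1\tau\int_0^{T-\tau}A_\epsilon(s)\,ds\le\int_0^T\widetilde L(x,u)\,ds+o(1).
\]
The last inequality follows from \eqref{local} and Fatou's lemma. Concatenate nearly optimal trajectories for the terms of this sum, and follow $x(\cdot)$ on the two leftover intervals. We obtain a trajectory from $x(0)$ to $x(T)$ with running cost at most $\int\widetilde L+o(1)$. Its duration lies between $T$ and $T+C/K$, with $C$ independent of $K$.

Stop this trajectory at time $T$. The running cost does not increase. By \eqref{UI}, the change in terminal cost tends to zero as $K\to\infty$, uniformly in small $\epsilon$. Letting $\epsilon\to0$, then $K\to\infty$, and then minimizing over $u$, we get $\limsup V_\epsilon\le\widetilde V$.

\medskip\noindent\textbf{Step 4: cases (i) and (ii).}
By Lemma \ref{block}, $\widetilde L=\widetilde L^{**}$ at points that are not resonant. In case (i) equality holds everywhere. In case (ii), replacing a control by $0$ at the times when the state is resonant does not change the trajectory, and
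\[
\widetilde L(x,0)\le\min_yL(x,y,0)\le\widetilde L^{**}(x,v)\qquad\text{for all }v.
\]
In both cases $\underline V=\widetilde V$. Lemma \ref{equi} makes the convergence locally uniform.

\medskip\noindent\textbf{Step 5: genericity.}
Suppose $\sigma$ fails to be nonresonant. By Lemma \ref{guide} there are $k\in\Z^d\setminus\{0\}$ and a trajectory $\xi$ with smooth control $\hat v$ such that $\dot\xi(0)\ne0$ and $k^{\mathsf T}\sigma(\xi(t))$ vanishes to infinite order at $0$. After reparametrization, some component $\hat v_i$ is identically $1$.

The vanishing of the derivatives of orders $0,\dots,d$ gives $m(d+1)$ polynomial equations. The unknowns are the $d$-jet of $\sigma$ at $\xi(0)$ and the $(m-1)d$ derivatives of order less than $d$ of the other components of $\hat v$. The equation of order $j$ reads
\[
k^{\mathsf T}D^j\sigma(\xi(0))[\dot\xi(0),\dots,\dot\xi(0)]+(\text{terms involving only lower derivatives of }\sigma)=0.
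\]
These equations therefore have independent differentials where $\dot\xi(0)\neq0$.

Projecting out the derivatives of $\hat v$, we see that the $d$-jet of $\sigma$ meets a semialgebraic set, depending only on $k$ and $i$, of codimension at least $m(d+1)-(m-1)d>d$. Such a set is a finite union of submanifolds of codimension greater than $d$. By Thom's jet transversality theorem \cite[Chapter II]{GG}, the maps $\sigma$ whose jets avoid it contain a residual set. Intersecting over $k$ and $i$ completes the proof.
\end{proof}

\section{Proof of technical lemmas}\label{tech}

\subsection{Travelling along the grains}

\begin{proof}[Proof of Lemma \ref{ride}]
Put $\tau=\epsilon\ell=\ell^{-2/3}$ and $\delta=\tau/\log\ell$. Fix a compact neighbourhood $K\subset O$ of $\gamma$.

\medskip\noindent\textbf{Step 1: manoeuvres.}
A \emph{manoeuvre} has parameters $\varsigma\in[\delta,2\delta]$, $|w|\le\kappa$ and $\beta\in[0,\kappa]$. It follows $Y^{w+\beta e_2}$ and then $Y^{w-\beta e_2}$, each for parameter length $\varsigma/2$. Started at $x\in K$, it ends at a point $b$ with $b'=x'+\varsigma(e_1+w)$. By Taylor's formula,
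\[
b=\exp(\varsigma Y^w)x+\tfrac14\beta\varsigma^2[Y_2,Y^w](x)+O(\delta^3).
\]
As $(\varsigma,w)$ varies, $b'$ fills a set of volume at least $\delta^n/C$. For fixed $(\varsigma,w)$, \eqref{normal} shows that $b_{n+1}$ fills an interval of length at least $\delta^2/C$ as $\beta$ varies. Thus $(b_1,\dots,b_{n+1})$ fills a set of volume at least $\delta^{n+2}/C$.

\medskip\noindent\textbf{Step 2: finding a grain.}
Say that $(y,\alpha)$ is \emph{within reach} of $x$ if some manoeuvre from $x$ ends at a point $b$ with
\[
y_i=b_i/\epsilon\quad(i\le n+1),\qquad|y-b/\epsilon|\le\ell/2,\qquad|\alpha-c_1(b)|\le\frac1{4\ell}.
\]
These pairs form a compact set. By Fubini's theorem, the expected number of Poisson points in it is at least
\[
C^{-1}\,\ell^{11/6-d}\cdot\frac{\delta^{n+2}}{\epsilon^{n+1}}\cdot\ell^{d-n-1}\cdot\ell^{-1}=\frac{\ell^{1/6}}{C(\log\ell)^{n+2}}.
\]
Take an $\epsilon^2$-net of $K$ with at most $C\epsilon^{-2d}$ points. For large $\ell$, with probability at least $1-1/\ell$, every point of the net has a Poisson point within reach. We work on this event.

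\medskip\noindent\textbf{Step 3: the curve.}
Starting from $x_0$, repeat the following cycle. At the current point $x$, perform the manoeuvre that brings the nearest net point to its Poisson point $(y,\alpha)$. Then follow $Y_1$ for length $\tau$. Finally follow $Y^{-w}$ for length $\varsigma$.

The cycle has length $\tau'=\tau+2\varsigma\le2\tau$, and the coefficients of $Y_2,\dots,Y_n$ integrate to zero over it. It therefore ends at $x+\tau'Y_1(x)+O(\tau^2)$. By the discrete Gronwall inequality, the resulting curve stays within $C\tau$ of $\gamma(s)$ for $s\le2h$. In particular it stays in $K$, and the construction can be continued beyond $s=h$.

The middle part of a cycle starts at a point $\tilde b=b+O(\epsilon^2)$. For $0\le s\le\ell$, compare $\epsilon^{-1}\exp(\epsilon sY_1)\tilde b-y$ with $G_{\ell,\alpha}$. Its first $n$ components are $se_1+O(\epsilon)$. Its last $d-n-1$ components have norm at most $\ell/2+\ell/4+1\le\ell$. Its $(n+1)$-th component is
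\[
c_1(b)s+\tfrac12\epsilon\,Y_1c_1(b)\,s^2+O(\epsilon+\tau^3/\epsilon).
\]
By \eqref{curv}, $|Y_1c_1(b)-\Phi(\alpha)|\le C\tau$. Since $\epsilon\ell^2\tau=\tau^3/\epsilon=\ell^{-1/3}$, this component differs from $q_\alpha(s)$ by at most $\frac14+C\ell^{-1/3}$.

After division by $\epsilon$, the whole middle part thus lies within distance $1$ of the grain. The other two parts occupy a fraction at most $4/\log\ell$ of each cycle.
\end{proof}

\subsection{Plane sections of the grains}

The count in Step 3 below is the usual one for greedy lattice animals and greedy paths \cite{CGGK,GM}.

\begin{proof}[Proof of Lemma \ref{plane}]
By stationarity take $y_0=0$.

\medskip\noindent\textbf{Step 1: covering $Z$.}
Write the base point of a grain as $y=(\xi_0,A\xi_0+(z,\tilde z))$, with $z\in\R$ and $\tilde z\in\R^{d-n-1}$. This change of variables preserves Lebesgue measure. Let $\theta$ be the first component of $Ae_1$. If $(\xi,A\xi)$ is within distance $4$ of the grain, then $|\tilde z|\le3\ell$ and $|\xi-\xi_0-se_1|\le4$ for some $s$ in
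\[
I(z,\alpha)=\{s\in[0,\ell]:\ |z+q_\alpha(s)-\theta s|\le8\}.
\]
Since $q_\alpha$ has degree at most two, this set has at most two components. Label them $I_1,I_2$ from left to right.

For $j\in\{1,2\}$ and dyadic $\rho\in[1,\ell]$, say that the grain has \emph{class} $(j,\rho)$ if $|\tilde z|\le3\ell$, $I_j\ne\emptyset$ and $\rho\le\max\{1,|I_j|\}<2\rho$. In that case place a marker at $\xi_0+(\min I_j)e_1$. The markers of any one class form a homogeneous Poisson process in $\R^n$. The balls of radius $6\rho$ around the markers, taken over all classes, cover $Z$.

\medskip\noindent\textbf{Step 2: the intensity of a class.}
We claim that the pairs $(z,\alpha)$ of class $(j,\rho)$ have measure at most $C\ell/\rho^2$. For $\rho=1$ this follows from $|z|\le C\ell$. For $\rho\ge2$, the interval $I_j$ contains $[s_0,s_0+\rho/2]$ for one of at most $C\ell/\rho$ points $s_0\in\frac\rho2\Z$. Subtracting the values at the two ends gives
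\[
\big|\alpha+\ell^{-5/3}(s_0+\rho/4)\Phi(\alpha)-\theta\big|\le32/\rho.
\]
For large $\ell$ the middle term has Lipschitz constant at most $\frac12$ in $\alpha$. So $\alpha$ is confined to an interval of length $C/\rho$. Given $s_0$ and $\alpha$, the number $z$ is confined to an interval of length $16$. This proves the claim.

The intensity of the markers is therefore at most
\[
C\ell^{11/6-d}\,\ell^{d-n-1}\,\ell\rho^{-2}=C\ell^{-1/6}\ell^{2-n}\rho^{-2}\le C\ell^{-1/6}\rho^{-n}=:\lambda^{-n}.
\]
Here we used $n\ge2$ and $\rho\le\ell$. For large $\ell$ we have $\lambda\ge6\rho$.

\medskip\noindent\textbf{Step 3: markers near a curve.}
Fix a class, tile $\R^n$ by cubes of side $\lambda$, and let $N=\lceil R/\lambda\rceil$. We may extend $\Gamma$ to have length $R$. Record the cubes containing its points at arclength $0,\lambda,\dots,(N-1)\lambda$. There are at most $3^{nN}$ possible sequences.

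The $\lambda$-neighbourhood of $\Gamma$ lies in the union of the concentric cubes of side $5\lambda$. For a fixed sequence, the number of markers in this union is Poisson with mean at most $5^nN$. It exceeds $C_1N$ with probability at most $\exp(-C_1N+2\cdot5^nN)$. Choose $C_1=C_1(n)$ large. Then, with probability at least $1-e^{-N}$, every $\Gamma$ meets at most $C_1N$ balls of this class. For $R\ge\lambda$, their diameters sum to at most
\[
C\rho R/\lambda\le C\ell^{-1/(6n)}R.
\]
There are at most $C\log\ell$ classes, and $C\ell^{-1/(6n)}\log\ell\le\ell^{-1/(7n)}$ for large $\ell$. A union bound over the classes, which needs no independence between them, proves the lemma.
\end{proof}

\subsection{Approximation by bounded controls}

As in \cite{VB}, we slow the trajectory down where the control is large.

\begin{proof}[Proof of Lemma \ref{trunc}]
Let $R\ge1$. Put $j(s)=|u(s)|$ if $|u(s)|>R$ and $j(s)=1$ otherwise, and let $\phi(s)=\int_0^sj$. Define $S'$ by $\phi(S')=S$, and set $\hat u(\phi(s))=u(s)/j(s)$ for $s\le S'$. This control is bounded by $R$, has the required integral, and retraces the original trajectory up to time $S'$.

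We have $\int_{\{|u|>R\}}|u|\le\vartheta(R)KS$. Hence $S-S'\le\vartheta(R)KS$, and the cost increases by at most $L^*(1)\vartheta(R)KS$. By \eqref{UI},
\[
\int_{S'}^S|u|\le\big(N\vartheta(R)+\vartheta(N)\big)KS.
\]
Choose $N$ large and then $R$ large.
\end{proof}

\subsection{Smooth trajectories along a zero set}

\begin{proof}[Proof of Lemma \ref{guide}]
By exhaustion, it suffices to show that every set $B\subset\{s:g(x(s))=0\}$ of positive measure has a subset of positive measure on which the conclusion holds.

\medskip\noindent\textbf{Step 1: a minimal submanifold.}
Among embedded submanifolds $\Sigma\subset\R^d$ for which $B'=\{s\in B:x(s)\in\Sigma\}$ has positive measure, choose one of least dimension $j$. After shrinking it, we may assume that $\Sigma=\{F=0\}$ in a coordinate chart, where $F$ consists of the last $d-j$ coordinates.

Let $\phi$ be smooth. A point at which $\phi|_\Sigma$ vanishes, but not to infinite order, belongs to one of the sets
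\[
\{\partial^\nu\phi=0,\ \nabla\partial^\nu\phi\ne0\}\subset\Sigma,
\]
where derivatives are taken along $\Sigma$. These are countably many submanifolds of dimension $j-1$, and there are none if $j=0$. By minimality, for almost every $s\in B'$,
\begin{equation}\label{inforder}
\phi(x(s))=0\quad\Longrightarrow\quad\phi|_\Sigma\text{ vanishes to infinite order at }x(s).
\end{equation}
Apply this to the components of $g$ and to all minors of the matrix $Q=DF\,\sigma$. Since $F(x(s))=0$ on $B'$, we also have $Q(x(s))u(s)=0$ for almost every $s\in B'$. Fix an $s$ with all these properties and put $x_*=x(s)$.

\medskip\noindent\textbf{Step 2: a feedback control.}
Let $\rho$ be the rank of $Q(x_*)$. Reorder rows and columns so that the upper left $\rho\times\rho$ block $Q_{11}$ is invertible near $x_*$, and split $u(s)=(u^{(1)},u^{(2)})$ accordingly. Empty blocks are allowed. For $z$ near $x_*$ define
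\[
v(z)=\big(-Q_{11}(z)^{-1}Q_{12}(z)u^{(2)},\ u^{(2)}\big).
\]
Then $v(x_*)=u(s)$ and $Qv=\big(0,(Q_{22}-Q_{21}Q_{11}^{-1}Q_{12})u^{(2)}\big)$. The entries of this Schur complement are minors of $Q$ of order $\rho+1$ divided by $\det Q_{11}$, and they vanish at $x_*$. By \eqref{inforder}, for every $N$,
\[
|Q(z)v(z)|+|g(z)|\le C_N\big(|F(z)|+|z-x_*|^N\big)\qquad\text{near }x_*.
\]

Let $\dot\xi=\sigma(\xi)v(\xi)$ with $\xi(0)=x_*$. Since $\frac d{dt}F(\xi)=Q(\xi)v(\xi)$, Gronwall's inequality gives $F(\xi(t))=O(|t|^{N+1})$. Hence $g(\xi(t))=O(|t|^N)$ for every $N$, and $\hat v=v\circ\xi$ is the required control.
\end{proof}

\end{document}
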